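# Noise Pays for the Oracle: Polynomial-Time Exploration and Representation Learning in Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable methods for learning a nonlinear representation in reinforcement learning (RL) usually hand their hardest step to an oracle for regression, posterior sampling or planning. We show that transition noise can replace these oracles. We study systems in $\mathbb R^d$ that move in short steps, with a drift and a reward that are arbitrary analytic functions on an unknown $k$-dimensional subspace. The other directions may carry an arbitrary sub-Gaussian exogenous process, provided it can be sampled passively. We observe that a third moment of the trajectory measures the Jacobian of the system along the directions that the current representation misses. This leads to *Spectral Noise Probing (SNoP)*. For every fixed $k$, SNoP finds a near-optimal policy in polynomial time, with no oracle and no coverage assumption. Its number of episodes is linear in $d$ and polynomial in the other parameters, including the inverse noise level. Under a standard lattice assumption, no polynomial-time learner exists for the same class without noise, or from independent transitions.

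## 1 Introduction

An RL agent with a high-dimensional state can explore efficiently once it has a good representation (Jin et al., 2020), so the central task is to learn one. Ren et al. (2022) proposed that noise helps with this task. For dynamics $s'=f^*(s,a)+\nu$ with Gaussian $\nu$, the transition kernel factorizes in closed form, and learning $f^*$ yields a representation. Their guarantee requires exact posterior sampling of $f^*$ and scales with an eluder dimension. For neural networks, the first is intractable in general and the second is exponential. This leaves a basic question open:

> *Can noise make exploration with representation learning **provably polynomial-time**, with **no oracle** at all?*

There are two obstacles.

**i)** *Regression is already hard.* Learning one noisy periodic neuron from independent Gaussian inputs would solve worst-case lattice problems (Song et al., 2021). An efficient algorithm therefore cannot simply implement the usual oracle.

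**ii)** *The data depend on the representation.* A missing direction may matter only in states that take deliberate planning to reach. Until it is found, the represented state is not Markov, and closed-loop states are far from Gaussian.

SNoP overcomes both. Each noise increment perturbs the state slightly, and the next observation records the response, so a trajectory contains finite-difference experiments that the learner never had to request. Section 3 turns them into a spectral test. For a given policy, the test either returns a new relevant direction or certifies that the current representation is sufficient under that policy. SNoP explores by dynamic programming and tests each exploratory policy before relying on it.

Section 4 gives the guarantee and a complementary hardness result. Together they exhibit a natural class on which RL is easier than supervised learning, and they identify the noise as the reason. To our knowledge, this is the first oracle-free polynomial-time algorithm that explores and learns a representation for a nonparametric class of high-dimensional nonlinear systems.

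### 1.1 Related Work

Most work on **representation learning with exploration** assumes an optimization or supervised learning oracle (Du et al., 2019; Agarwal et al., 2020; Uehara et al., 2022; Huang et al., 2026). Oracle-free algorithms mostly need known features (Jin et al., 2020; Mhammedi et al., 2026). The closest exception is Golowich et al. (2024), who select features from an explicit list in time polynomial in its length. A list of all candidate subspaces would have exponential length. They also show that hardness of supervised learning transfers to RL in block MDPs. That reduction does not apply to systems that move in short noisy steps. Our layer-by-layer exploration follows the policy covers of Du et al. (2019).

For **exogenous distractors**, Efroni et al. (2022) learn a tabular factored model with $k$ relevant coordinates from $\mathrm{poly}(\log d)$ episodes, by searching over subsets of coordinates. Our model is incomparable with theirs. The relevant subspace is arbitrary, and the exponent of $d$ in the running time does not depend on $k$.

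That **temporal correlation can bypass hardness** is known in passive learning (Bshouty et al., 2005; Gaitonde et al., 2025; Cornacchia et al., 2026). Those settings involve no control or exploration. Recovering a subspace from gradient outer products is classical (Hristache et al., 2001), and Diakonikolas et al. (2024) do so efficiently with membership queries. Bounding lost information through a logarithmic Sobolev inequality comes from Bayesian inverse problems (Zahm et al., 2022); we apply it to closed-loop trajectories. Our hardness proof adapts the reduction of Song et al. (2021).

## 2 Preliminaries

The state is $s_h\in\mathbb R^d$, and the action set $\mathcal A$ has $A$ elements. The learner observes states and noisy rewards:

$$s_{h+1}=s_h+g(s_h,a_h)+\nu_h,\qquad y_h=r(s_h,a_h)+\nu^r_h. \tag{1}$$

The drift $g$ and the reward $r\in[0,1]$ are unknown. The $\nu_h^r$ are standard Gaussian and independent of everything else. With $\nu_h\sim\mathcal N(0,\sigma^2I)$, this is the model of Ren et al. (2022) in the residual form $f^*(s,a)=s+g(s,a)$.

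The system has *width $k$* if there is an unknown subspace $U$, with $\dim U\le k$, such that $g$ takes values in $U$ and both $g$ and $r$ depend on $s$ only through the orthogonal projection $\Pi_Us$.

The value of a policy is $V^\pi=\mathbb E^\pi\sum_{h<H}r(s_h,a_h)$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the supremum over all randomized, history-dependent policies. Episodes are independent and start from the initial distribution.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A *frame* is a matrix with orthonormal columns. Running time counts real arithmetic operations, with unit cost for the Gaussian distribution function and $O(d^3)$ for a singular value decomposition.

**Remark (Episode Length).** Our training episodes last $H+n$ steps, where $n$ is polylogarithmic for fixed $k$. If episodes must stop at step $H$, one can use horizon $H-n$ and lose at most $n$ more in value.

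## 3 Spectral Noise Probing

In this section the state is rescaled so that $\Pi_U\nu_h$ is standard Gaussian on $U$. The component of the state in $U^\perp$ is an independent process.

### 3.1 Key Observation

Suppose we have found a subspace $Z\subseteq U$, and let $W=U\cap Z^\perp$ be the missing part. Write $z_t=\Pi_Zs_t$, $w_t=\Pi_Ws_t$ and $v_t=s_{t+1}-s_t$. Run a policy that sees only $z_t$.

The subspace $W$ can matter in two ways. First, the drift may point into it. This is visible in

$$G_t=\mathbb E\big[(v_t-\mathbb E\nu_t)(v_t-\mathbb E\nu_t)^\top\big]-\mathrm{Cov}(\nu_t). \tag{2}$$

Second, the function $F_Z=(\Pi_Zg,r)$ may depend on $w$. Detecting this is hard from independent samples. Let $J=D_wF_Z$ be the Jacobian along $W$, and set

$$J_t=J(s_t,a_t),\qquad o_t=(\Pi_Zv_t,\,y_t),\qquad \xi_t=o_t-F_Z(s_t,a_t),\qquad \alpha_t=v_{t-1}-v_t.$$

The *label* $o_t$ is an observation of $F_Z$ with standard Gaussian error $\xi_t$. With weights $\lambda_u$ specified below, define

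$$\psi_t=o_t-\sum_{u=1}^m\lambda_uo_{t-u},\qquad \Psi_t=\langle\psi_t,o_{t+1}\rangle,$$

$$M_t=\mathbb E\big[(\Psi_t-\mathbb E\Psi_t)(\alpha_t-\mathbb E\alpha_t)(\alpha_{t+1}-\mathbb E\alpha_{t+1})^\top\big]. \tag{3}$$

> The ranges of $G_t$ and $M_t$ lie in $U$. If the drift has no component in $W$, then
> $$\Pi_WM_t\Pi_W=\mathbb E\big[J_t^\top\xi_t\,\psi_t^\top J_{t+1}\big]. \tag{4}$$

To see why, note that $w_t$ is a Gaussian perturbation of the midpoint of its two neighbors, and $\alpha_t$ reveals this perturbation. If $J_{t+1}$ were equal to $J_t$, the right side of (4) would be $\mathbb E[J_t^\top J_t]$. That is an average of positive semidefinite matrices, in which dependence on $w$ cannot cancel out.

**Remark (Small Noise).** The drift may be far larger than the noise. The weights $\lambda_u$ extrapolate it from earlier labels and remove it from $\psi_t$. This is what lets any inverse-polynomial amount of noise suffice.

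### 3.2 Algorithm Description

SNoP maintains a frame $\hat O\in\mathbb R^{d\times j}$ and computes labels as $o_t=(\hat O^\top v_t,y_t)$. Its policies are *grid policies*: deterministic functions of the step and of the grid cell containing $\hat O^\top s$. The *probe* $\pi^{h,a}$ follows $\pi$ before step $h$ and plays $a$ from then on.

**Algorithm 1: Spectral Noise Probing**

1. Start with the empty frame.
2. Begin a round with an empty grid model.
3. For $h=0,\dots,H-1$:
   - For each cell $K$, use dynamic programming in the grid model to find the largest probability $p_h(K)$ of being in $K$ at step $h$, and a policy $\pi_{h,K}$ that attains it. Call $K$ *active* at step $h$ if $p_h(K)\ge p_{\min}$.
   - Run Algorithm 2 on $\pi_{h,K}$ for each active $K$. If it returns a vector, append the vector to $\hat O$ and go to line 2.
   - For each active $K$ and each $a$, let $\hat F_h(K,a)=(\hat g_h,\hat r_h)(K,a)$ estimate $\mathbb E[o_h\mid\hat O^\top s_h\in K]$ under $\pi_{h,K}^{h,a}$. This defines layer $h$ of the grid model.
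4. Return an optimal policy of the grid model.

**Algorithm 2: Testing a Policy $\pi$**

1. Under each probe $\pi^{h,a}$ with $h<H$, estimate $G_t$ for $t<H+n$ and $M_t$ for $h+m\le t\le h+n-m$.
2. If some estimate $\hat X$ satisfies $\|(I-\hat O\hat O^\top)\hat X\|>\gamma$, return a top left singular vector of $(I-\hat O\hat O^\top)\hat X$. Otherwise $\pi$ *passes*.

#### 3.2.1 Implementation Details

**Parameters.** Let $N$ be the problem size defined in (5) below. For large absolute integers $C_0$ and $C_1$, set

$$q=\lceil C_0k\log N\rceil,\quad m=C_1q^3,\quad n=4q^2m,\quad \gamma=e^{-q},\quad \Delta_j=\gamma^{2(k+1-j)},\quad p_{\min}=N^{-36k}.$$

The weights satisfy $\sum_u|\lambda_u|\le2$, and $\sum_u\lambda_up(u)=p(0)$ for every polynomial $p$ of degree at most $q$. They exist by Lemma 4 and are found by linear programming.

**Grid Model.** Tile $\mathbb R^j$ by cubes of side $N^{-20}$, one of them centered at the origin. The cells are the cubes that meet $[-N^6,N^6]^j$, so there are at most $N^{27k}$ of them. The initial cell is drawn from $\mathcal N(0,\sigma_0^2I_j)$, where $\sigma_0$ is the initial standard deviation.

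In an active cell $K$ with center $x_K$, action $a$ earns $\hat r_h(K,a)$, clipped to $[0,1]$. The next cell is drawn from $\mathcal N(x_K+\hat g_h(K,a),I_j)$. The process stops in an inactive cell or outside the grid. Policies play a fixed action wherever they are unspecified.

**Estimation.** Every required quantity is a polynomial or a ratio of raw moments. Each moment is averaged over $\lceil\Delta_0^{-7}(d+\log(1/\delta))\rceil$ fresh episodes, with $\Psi_t$ clipped to $\pm\Delta_0^{-2}$. The algorithm aborts if the frame exceeds $k$ columns.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Noise and Distractors).** The vectors $\Pi_Us_0\sim\mathcal N(0,\sigma_0^2\Pi_U)$ and $\Pi_U\nu_h\sim\mathcal N(0,\sigma^2\Pi_U)$ are all independent. The process $e_h=\Pi_{U^\perp}s_h$ is independent of them and unaffected by actions. It is otherwise arbitrary, except that $\langle u,e_h\rangle$ has sub-Gaussian norm at most $B$ for every unit vector $u$ and every step of an episode.

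**Assumption 2 (Passive Samples).** The learner can draw independent copies of the sequence $(\nu_h)$. Each copy counts as an episode.

**Assumption 3 (Short Steps).** For each $a$, the functions $g(\cdot,a)$ and $r(\cdot,a)$ extend holomorphically to $\{s\in\mathbb C^d:|\mathrm{Im}\,s|<\ell\}$, where $|g|\le\theta\ell$ and $|r|\le2$. Moreover $\sigma\le\theta\ell$.

The learner knows $k,\ell,\sigma,\sigma_0$ and $B$.

**Remark.** The distractors need not be Gaussian, Markov or mixing, and $\sigma_0=0$ is allowed. Assumption 2 is automatic for isotropic Gaussian noise, which the learner can simulate. It also holds whenever a known action has zero drift. Assumption 3 says that one step moves the state by about a fraction $\theta$ of the length $\ell$ over which the system varies, as in a finely discretized differential equation. Tanh networks of any depth have bounded extensions of this kind for some $\ell>0$.

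### 4.2 Main Result

For $\varepsilon,\delta\in(0,1)$ and $\sigma>0$, define

$$N=3+\frac{kHA\,(\ell+\sigma_0+B)}{\sigma\varepsilon}. \tag{5}$$

**Theorem 1 (Polynomial-Time Learning).** *There are absolute constants $c_0,C_2>0$ such that the following holds. Suppose that a system of width $k$ satisfies Assumptions 1–3 with $\theta\le c_0(k\log N)^{-6}$. Then SNoP returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most*

$$\big(d+\log(1/\delta)\big)\,N^{C_2k^2}$$

*episodes, and its running time is at most $d^2$ times this quantity.*

*Proof Sketch.* Every returned vector is close to $W$, so there are at most $k+1$ rounds (Lemma 2). Consider a policy that passes. While an action is held, expectations of analytic functions are nearly polynomial in time. Markov's inequality for polynomials then makes $J_{t+1}-J_t$ small *relative to* the size of $J$, so (4) forces $J$ to be small (Lemma 6).

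A logarithmic Sobolev inequality bounds the information that the labels carry about the path of $w$ by the on-policy size of $J$, with no exponential loss in $H$ (Lemma 7). Hence the system behaves, under the tested policy, like a Markov system on $Z$. The tested policies cover that system, which extends the conclusion to every policy, including those that read $w$. The full proof is in Appendices B and C. ∎

The next result shows that both the noise and the temporal structure are needed.

**Theorem 2 (Hardness).** *Assume that no polynomial-time quantum algorithm approximates the shortest vector problem within polynomial factors. Fix $\rho\in(0,1]$, and let $d'=\lceil d^\rho\rceil$, $\ell=1/(4\pi\sqrt{d'})$ and $1\le H\le\mathrm{poly}(d)$. Consider the width-one systems*

$$\mathcal A=\{\pm1\},\quad g=0,\quad r(s,a)=\tfrac12+\tfrac a2\cos(\langle u,s\rangle/\ell),\quad s_0\sim\mathcal N(0,I),\quad \nu_h\sim\mathcal N(0,\sigma^2I),$$

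*where $u$ is an unknown unit vector. In each of the following cases, no polynomial-time learner outputs, with probability $2/3$ for every $u$, a $\frac18$-optimal policy computable in polynomial time:*

1. *$\sigma=0$;*
2. *$\sigma=1$;*
3. *$\sigma$ is arbitrary, but the learner sees only the first transition of each episode.*

The proof is in Appendix D, and it allows training episodes of any length. For $\sigma>0$, these systems satisfy Assumptions 1–3 with $\theta=\sigma/\ell$. The two theorems therefore give three regimes for the same family:

| Noise level $\sigma/\ell$ | Finding a $\frac18$-optimal policy |
|---|---|
| $0$ | hard |
| from $1/\mathrm{poly}(d)$ to $1/\mathrm{polylog}(d)$ | polynomial time |
| $4\pi\sqrt{d'}\asymp d^{\rho/2}$, for any fixed $\rho\in(0,1]$ | hard |

**Compared with Ren et al. (2022) and Kakade et al. (2020).** Kakade et al. assume a known feature map and a planning oracle. Ren et al. allow a general class, but pay its eluder dimension, which here is at least $e^{\Omega(d)}$ even for $k=1$. To see this, take $e^{\Omega(d)}$ unit vectors $u$ with pairwise inner products at most $1/2$, and the drifts $\frac{\theta\ell}3u\exp(-(\langle u,s\rangle/\ell-R)^2)$ for large $R$. Each has norm $\theta\ell/3$ at its own point $R\ell u$ and is negligible at all the other points. Both works prove $\sqrt T$ regret, whereas Theorem 1 bounds the time and samples needed to find a near-optimal policy.

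## 5 Conclusion

For bottleneck systems that move in short steps, noise makes exploration and representation learning tractable, although the noiseless problem and the supervised problem are cryptographically hard. The result is a complexity guarantee: its exponents are large and unoptimized, and we report no experiments. It remains open whether the exponent $k^2$ can be reduced to $k$, and whether analyticity can be weakened to Lipschitz continuity.

## Appendix A. Background and Conventions

We use four standard facts.

**(F1) Markov's inequality for polynomials.** If $\deg p\le q$, then $\max_{[0,L]}|p'|\le(2q^2/L)\max_{[0,L]}|p|$.

**(F2) Gaussian inequalities** (Gross, 1975). Let $\Gamma$ be a Gaussian measure with covariance at most $\Lambda I$. Then $\mathrm{Var}_\Gamma f\le\Lambda\,\mathbb E_\Gamma|\nabla f|^2$ and

$$\mathrm{KL}(\mu\|\Gamma)\le\tfrac\Lambda2\,\mathbb E_\mu\big|\nabla\log(d\mu/d\Gamma)\big|^2.$$

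**(F3) Change of model.** Let $P,\tilde P$ be the trajectory laws of one policy in two systems that satisfy Assumption 1 with $\sigma=1$. Suppose they differ only in their drift–reward pairs $F,\tilde F$, with both drifts in $U$. The chain rule gives

$$\mathrm{KL}(P\|\tilde P)=\tfrac12\sum_t\mathbb E_P|F(s_t,a_t)-\tilde F(s_t,a_t)|^2.$$

Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Coupling and Cauchy–Schwarz give

$$|\mathbb E_Pf-\mathbb E_{\tilde P}f|\le\sqrt{\mathrm{TV}}\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(\tilde P)}\big).$$

**(F4) Moment estimation.** Let $|X|\le T$, and let $Y,Y'$ be vectors of dimension $O(d)$ with sub-Gaussian norm at most $L$. The average of $C(1+TL^2/\Delta)^2(d+\log(1/\delta))$ independent copies of $XYY'^\top$ is within $\Delta$ of its mean in operator norm, with probability at least $1-\delta$. This is Bernstein's inequality on a $\frac14$-net (Vershynin, 2018, Sections 2.8 and 4.4).

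**Conventions for Appendices B and C.** Rescale the state so that $\sigma=1$. Since $\theta\ell\ge1$, each of $kHA$, $H\ell$, $k\sigma_0$, $B$, $1/\varepsilon$ and $1/\theta$ is at most $N$.

We choose $C_1$ first, then $C_0$, then $c_0$. The letter $C$ denotes absolute constants that depend on none of these three. For small $c_0$,

$$120\,n\theta\sqrt k\le1. \tag{6}$$

Hence $k\le q\le m\le n\le N$. Also $N\ge1/c_0$ exceeds any constant we need, and $\gamma\le N^{-C_0k}$.

Put $F=(g,r)$. By Cauchy's estimate, $g$ is $\theta$-Lipschitz and $F$ is $3\theta$-Lipschitz on $\mathbb R^d$. For the same reason, $\|J\|_F\le5\theta\sqrt k\le\frac12$ on the tube $|\mathrm{Im}\,s|<\ell/2$.

Under any policy, $\Pi_Us_t$ is a Gaussian vector plus a term of norm at most $t\theta\ell$. Therefore $s_t,v_t,\alpha_t,o_t,\psi_t$ and $\nu_t$ all have sub-Gaussian norm at most $N^C$.

## Appendix B. An Idealized Algorithm

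The frame $\hat O$ lies only approximately in $U$. For the analysis we compare it with a frame $O$ whose columns lie in $U$. The *ideal* version of a policy or statistic uses $O$ in place of $\hat O$. We identify $Z=\mathrm{range}(O)$ with $\mathbb R^j$.

**Lemma 1 (Perturbation).** *Suppose $\|\hat O-O\|\le\Delta$, where $\Delta_0\le\Delta\le\gamma^2$. Under any grid policy or probe, the value and each raw moment used by SNoP are within $N^C\Delta$ of their ideal versions.*

*Proof.* Note that $\log(1/\Delta)\le N^3$. Run both versions with the same noise. In the ideal run, sub-Gaussian tails give $|(\hat O-O)^\top s_t|\le N^C\Delta$ at all steps, except with probability $\Delta$.

The cell boundaries lie on at most $N^C$ coordinate hyperplanes. For $t\ge1$, each coordinate of $O^\top s_t$ has density at most $1$. For $t=0$, a centered Gaussian density at $x$ is at most $1/|x|$, and the hyperplanes are at distance at least $N^{-20}/2$ from the origin. So the ideal run comes within $N^C\Delta$ of a boundary with probability at most $N^{C}\Delta$, after enlarging $C$. Outside an event $\mathcal E$ of probability at most $N^C\Delta$, induction on $t$ shows that both runs have the same states, cells and actions.

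Each raw moment has the form $\mathbb E[XYY'^\top]$. Here $X$ is $1$, $\Psi_t$ or a cell indicator, and each of $Y,Y'$ is $1$ or one of the sub-Gaussian vectors above. Tested against unit vectors, the integrand has $L^p$ norm at most $N^Cp^2$. By Hölder's inequality with $p=\log(1/\Delta)$, the event $\mathcal E$ contributes at most $N^C\Delta$.

Outside $\mathcal E$ only the labels differ. They differ by $(\hat O-O)^\top v_t$, whose sub-Gaussian norm is at most $N^C\Delta$, so this part also contributes at most $N^C\Delta$. The values differ by at most $H\,\mathbb P(\mathcal E)$. ∎

**Lemma 2 (Frames Stay Accurate).** *With probability at least $1-\delta$, the following holds in every round. The frame has $j\le k$ columns, and there is a frame $O$ in $U$ with $\|\hat O-O\|\le\Delta_j$. Every estimated raw moment is within $N^C\gamma^2$ of its ideal value. If a policy passes, then each of its ideal statistics $X\in\{G_t,M_t\}$ satisfies $\|\Pi_WX\|\le2\gamma$.*

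*Proof.* Clipping creates a bias of at most $N^C\|\Psi_t\|_{L^4}^2\Delta_0^2\le\Delta_0$. At most $N^{Ck}$ moments are estimated, each from fresh episodes. By (F4) and a union bound, all of them have error at most $2\Delta_0$ with probability $1-\delta$. We work on this event.

Under an ideal policy, the labels and the $U$-component of the trajectory are independent of $(e_t)$. In particular, $g_t=g(s_t,a_t)$ is independent of $\nu_t$, so $G_t=\mathbb E[g_tg_t^\top]$. In (3), any block that involves $U^\perp$ factors into two expectations, one of which is the mean of a single centered variable. Thus the ranges of $G_t$ and $M_t$ lie in $U$.

Now use induction on $j$, starting from the empty frame. Lemma 1 gives the claim about raw moments, and for each statistic,

$$\big\|(I-\hat O\hat O^\top)\hat X-\Pi_WX\big\|\le N^C\Delta_j\le\gamma/2.$$

This proves the claim about passing. A returned vector has the form $\hat u=(I-\hat O\hat O^\top)\hat Xx/\omega$, with $|x|=1$ and $\omega>\gamma$. It is therefore within $N^C\Delta_j/\gamma\le\frac12$ of $W$. Hence $W\ne\{0\}$, so $j<k$. Moreover, $\hat u$ is within $2N^C\Delta_j/\gamma$ of a unit vector of $W$. Appending that vector to $O$ gives a frame with error at most $\Delta_j/\gamma^2=\Delta_{j+1}$. ∎

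## Appendix C. Technical Proof

Throughout this appendix we work on the event of Lemma 2, and all grid policies are ideal. We use three systems, which share the same noise and distractors.

- $P$ is the true system.
- $P'$ has drift $\Pi_Zg$ and reward $r$.
- $\bar P$ has, at step $h$, the drift–reward pair
$$\bar F_h(z,a)=(\bar g_h,\bar r_h)(z,a)=\mathbb E_{w\sim\Gamma_h}F_Z(z+w,a),\qquad \Gamma_h=\mathcal N\big(0,(\sigma_0^2+h)\Pi_W\big).$$

Their expectations are $\mathbb E$, $\mathbb E'$ and $\bar{\mathbb E}$. Under $P'$ and $\bar P$, the process $w_h$ is a Gaussian random walk with marginals $\Gamma_h$. The *defect* of the representation is

$$D_h(s,a)=|F(s,a)-\bar F_h(z,a)|^2=|\Pi_Wg(s,a)|^2+|F_Z(s,a)-\bar F_h(z,a)|^2\le N^2.$$

### C.1 Proof for the Key Observation

**Lemma 3.** *Under $P'$, identity (4) holds for every probe and every $t\ge m$.*

*Proof.* Condition on $z_0$ and $w_0$, and let $\phi$ denote standard Gaussian densities. The joint density of $(w_1,\dots,w_{t+2})$ and $(o_0,\dots,o_{t+1})$ is $QL$, where

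$$Q=\prod_{i\le t+1}\phi(w_{i+1}-w_i),\qquad L=\prod_{i\le t+1}\phi\big(o_i-F_Z(z_i+w_i,a_i)\big). \tag{7}$$

Here $z_i$ and $a_i$ are functions of $z_0$ and the earlier labels. With the labels held fixed,

$$\nabla_{w_t}\nabla_{w_{t+1}}^\top Q=\Pi_W(\alpha_t\alpha_{t+1}^\top+I)\Pi_W\,Q,\qquad \nabla_{w_t}\nabla_{w_{t+1}}^\top L=J_t^\top\xi_t\xi_{t+1}^\top J_{t+1}\,L.$$

The variable $\Psi_t$ depends only on the labels, and all integrands have Gaussian decay. Integrating by parts twice gives

$$\mathbb E'\big[\Psi_t\,\Pi_W(\alpha_t\alpha_{t+1}^\top+I)\Pi_W\big]=\mathbb E'\big[\Psi_t\,J_t^\top\xi_t\xi_{t+1}^\top J_{t+1}\big].$$

The vectors $\Pi_W\alpha_t$ and $\Pi_W\alpha_{t+1}$ are centered, with cross-covariance $-\Pi_W$. So the left side is $\Pi_WM_t\Pi_W$. On the right, the conditional mean of $\Psi_t\xi_{t+1}$ given the history up to $s_{t+1}$ is $\psi_t$. ∎

### C.2 Slow Variation of the Jacobian

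**Lemma 4 (Extrapolation).** *Let $\deg p\le q$, and let $b\ge1$ and $L\ge4q^2b$ be integers. Then*

$$\max_{[0,L]}|p|\le2\max_{t\in\{b,\dots,L-b\}}|p(t)|.$$

*In particular, the weights $\lambda_u$ exist.*

*Proof.* Every point of $[0,L]$ is within $b$ of one of these integers. By (F1), $p$ changes by at most $\frac12\max_{[0,L]}|p|$ over that distance. This proves the inequality.

With $b=1$ and $L=m$, the functional $(p(1),\dots,p(m))\mapsto p(0)$ has norm at most $2$ for the maximum norm. Its Hahn–Banach extension to $\mathbb R^m$ gives the weights. ∎

**Lemma 5 (Polynomial Evolution).** *Fix $a$ and $\iota\in\{0,1\}$. For functions on $U$, let*

$$\mathcal Tf(x)=\mathbb Ef\big(x+\Pi_Zg(x,a)+\iota\chi\big),\qquad \chi\sim\mathcal N(0,\Pi_U).$$

*Suppose $f$ is real on $U$, and holomorphic with $|f|\le1$ on the tube $|\mathrm{Im}\,x|<\ell/2$. Then for each $x\in U$, the sequence $\mathcal T^tf(x)$, $0\le t\le n$, is within $\gamma$ of a polynomial in $t$ of degree less than $q$.*

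*Proof.* Let $\|f\|_\rho$ be the supremum on the tube of width $\rho\le\ell/2$, and put $\omega=\ell/(4q)$. By (6), $\theta\ell\le\omega/2$.

If $|\mathrm{Im}\,x|<\rho-\omega$, then the segment from $x$ to $x+\Pi_Zg(x,a)+\iota\chi$ stays in the tube of width $\rho-\omega/2$. There Cauchy's estimate gives $\|Df\|\le2\|f\|_\rho/\omega$. So $\mathcal Tf$ is holomorphic on the tube of width $\rho-\omega$, and

$$\|(\mathcal T-I)f\|_{\rho-\omega}\le\frac{8q}{\ell}\big(\theta\ell+\sqrt k\big)\|f\|_\rho\le16q\theta\sqrt k\,\|f\|_\rho.$$

Iterating gives $|(\mathcal T-I)^qf|\le(16q\theta\sqrt k)^q$ on $U$. Newton's formula reads

$$\mathcal T^t=\sum_{i<q}\binom ti(\mathcal T-I)^i+\sum_{i=0}^{t-q}\binom{t-1-i}{q-1}\mathcal T^i(\mathcal T-I)^q.$$

The first sum gives the polynomial. The coefficients of the second sum add up to $\binom tq\le(en/q)^q$, and $\mathcal T$ does not increase the supremum on $U$. The remainder is thus at most $(16e\,n\theta\sqrt k)^q$, which is at most $e^{-q}$ by (6). ∎

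**Lemma 6 (The Statistic Controls the Jacobian).** *Run a probe $\pi^{h,a}$ under $P'$. Let $\mathcal I=\{h+m,\dots,h+n-m\}$ and $\tau=\max_{t\in\mathcal I}|\mathrm{tr}(\Pi_WM_t\Pi_W)|$. Then*

$$\mathbb E'\|J(s_h,a)\|_F^2\le4\tau+m\gamma.$$

*Proof.* Put $\varphi(t)=\mathbb E'\|J_t\|_F^2$ and $\Phi=\max_{h\le t\le h+n}\varphi(t)$. We bound $\Phi$, and may assume $\Phi\ge m\gamma$.

*Step 1: the window controls $\Phi$.* Apply Lemma 5 to the sum of the squared entries of $J(\cdot,a)$, and average over $s_h$. This shows that $\varphi$ is within $\gamma$ of a polynomial. By Lemma 4,

$$\Phi\le2\max_{t\in\mathcal I}\varphi(t)+3\gamma. \tag{8}$$

*Step 2: consecutive Jacobians are close.* Fix $t\in\mathcal I$. Conditionally on $s_t$, apply Lemma 5 to the sum of the squared entries of $J(\cdot,a)-J_t$. It follows that $u\mapsto\mathbb E'\|J_{t+u}-J_t\|_F^2$ is within $\gamma$ of a polynomial on $\{0,\dots,m\}$. This function vanishes at $0$ and is at most $4\Phi$. By Lemma 4 and (F1),

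$$\mathbb E'\|J_{t+1}-J_t\|_F^2\le\frac{4q^2}m(4\Phi+\gamma)+2\gamma\le\frac{19q^2}m\,\Phi. \tag{9}$$

*Step 3: the weights remove the drift.* Let $R=\max_{t-m\le i\le t}|(\Pi_U\nu_i,\nu_i^r)|$ and $b=\Pi_Zg(\cdot,a)$. Let $x_{i+1}=x_i+b(x_i)$ be the noiseless orbit from $x_{t-m}=\Pi_Us_{t-m}$. For $t-m\le i\le t$,

$$|\Pi_Us_i-x_i|\le m(1+\theta)^mR\le2mR.$$

Since $2m\theta\le1$, we get $|o_i-(b(x_i),0)|\le1+2R$.

By Lemma 5 with $\iota=0$, the projection of $b(x_i)$ on any unit vector is within $\theta\ell\gamma\le1$ of a polynomial in $i$ of degree less than $q$. The coefficients $(1,-\lambda_1,\dots,-\lambda_m)$ annihilate such polynomials and have absolute sum at most $3$. Hence $|\psi_t|\le6(1+R)$.

The variable $R$ is the largest norm among at most $e^{2q}$ standard Gaussian vectors of dimension at most $q+1$. Therefore $36\,\mathbb E'[(1+R)^4\mathbf 1\{R>C\sqrt q\}]\le\gamma$. Using $|\xi_t|\le R$ and $\mathbb E'|J_t^\top\xi_t|^2=\varphi(t)$, we obtain

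$$\mathbb E'\big[|J_t^\top\xi_t|^2|\psi_t|^2\big]\le Cq\,\varphi(t)+\gamma\le(C+1)q\,\Phi. \tag{10}$$

*Step 4: conclusion.* The vector $\psi_t-\xi_t$ is determined by the history up to $s_t$, so $\mathbb E'[\xi_t^\top J_tJ_t^\top\psi_t]=\varphi(t)$. Taking the trace in (4),

$$\mathrm{tr}(\Pi_WM_t\Pi_W)=\varphi(t)+\mathbb E'\big[\xi_t^\top J_t(J_{t+1}-J_t)^\top\psi_t\big].$$

By Cauchy–Schwarz, (9) and (10), the last term has absolute value at most $\Phi\sqrt{Cq^3/m}$. This is at most $\Phi/4$ when $C_1$ is large. Then (8) gives $\Phi\le2\tau+\Phi/2+3\gamma$, so $\Phi\le4\tau+6\gamma$. ∎

### C.3 From Small Derivatives to a Markov Representation

**Lemma 7 (Decoupling).** *Let $\kappa\le1$. Suppose that under a grid policy, for all $h<H$ and all $a$,*

$$\mathbb E|\Pi_Wg(s_h,a)|^2\le\kappa,\qquad \mathbb E'\|J(s_h,a)\|_F^2\le\kappa.$$

*Then $\mathbb ED_h(s_h,a)\le N^C\sqrt\kappa$ for all $h<H$ and all $a$.*

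*Proof.* Under $P'$, the path $\mathbf w=(w_0,\dots,w_{H-1})$ has a Gaussian law $\Gamma$ and is independent of $z_0$. Its covariance is at most $\Lambda I$, where $\Lambda=H(\sigma_0^2+H)$.

Given $\mathbf o=(z_0,o_0,\dots,o_{H-1})$, its conditional law has density with respect to $\Gamma$ proportional to the product $L$ in (7), taken over $i<H$. Also $\nabla_{w_i}\log L=J_i^\top\xi_i$. Apply (F2) to this conditional law and average over $\mathbf o$. This bounds the mutual information:

$$I(\mathbf w;\mathbf o)\le\frac\Lambda2\sum_{i<H}\mathbb E'|J_i^\top\xi_i|^2=\frac\Lambda2\sum_{i<H}\mathbb E'\|J_i\|_F^2\le\frac{\Lambda HA\kappa}2.$$

Since $z_h$ is a function of $\mathbf o$, the law of $(z_h,w_h)$ under $P'$ is within $N^C\sqrt\kappa$ in total variation of the product $\mu$ of its marginals. The variance inequality in (F2), applied for each fixed $z$, gives

$$\mathbb E_\mu|F_Z-\bar F_h|^2\le\Lambda\,\mathbb E_\mu\|J\|_F^2\le N^C\sqrt\kappa.$$

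By (F3), $P$ and $P'$ are also within $N^C\sqrt\kappa$ in total variation. The integrand on the left is at most $N^2$, so the bound transfers from $\mu$ to $P$. Adding $\mathbb E|\Pi_Wg|^2\le\kappa$ finishes the proof. ∎

**Lemma 8 (Certificate).** *If $\pi$ passes, then $\mathbb E^\pi D_h(s_h,a)\le\beta:=N^{-100k}$ for all $h<H$ and all $a$. Moreover, its $H$-step laws under $P$ and $\bar P$ are within $N\sqrt\beta$ in total variation.*

*Proof.* By Lemma 2, each probe of $\pi$ satisfies $\mathbb E|\Pi_Wg_t|^2=\mathrm{tr}(\Pi_WG_t)\le2k\gamma$ at every step. By (F3), its laws under $P$ and $P'$ are within $N^C\gamma^{1/2}$. Its matrices $M_t$ under the two systems therefore differ by at most $N^C\gamma^{1/4}$.

Hence $\tau\le N^C\gamma^{1/4}$ in Lemma 6, and Lemma 7 applies with $\kappa=N^C\gamma^{1/4}$. The expected defect is at most $N^C\gamma^{1/8}$, which is at most $\beta$ when $C_0$ is large. The last claim follows from (F3). ∎

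### C.4 Proof for Theorem 1

By Lemma 2, some round ends with every test passed. Consider that round. Each cell has diameter at most $\eta=N^{-19}$.

Call layer $h$ *accurate* if $|\hat F_h(K,a)-\bar F_h(z,a)|\le2\eta$ for all active $K$, all $z\in K$ and all $a$. Call a trajectory *alive at $h$* if $z_i$ lies in an active cell for every $i<h$.

**Step 1: comparison with the grid model.** In an accurate layer, the means $z+\bar g_h(z,a)$ and $x_K+\hat g_h(K,a)$ differ by at most $3\eta$. Both are within $N^7$ of every point of the grid. So the two Gaussian laws give each cell the same probability up to a factor $e^{\pm N^{-11}}$.

Consider nonnegative payoffs that depend on the step, cell and action, and are collected only while alive. Suppose all layers before the last paying step are accurate, and let $v$ be the optimal payoff in the grid model. Backward induction gives two bounds under $\bar P$:

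- Every policy collects at most $e^{N^{-10}}v$.
- An optimal grid policy collects at least $e^{-N^{-10}}v$.

The upper bound also holds conditionally on the whole paths of $w$ and $e$, because under $\bar P$ these are independent of the noise that drives $z$. In particular, for every policy $\pi$,

$$\bar P^\pi(\text{alive at }h,\ z_h\in K\mid w,e)\le2p_h(K),\qquad \bar P^{\pi_{h,K}}(z_h\in K)\ge p_h(K)/2. \tag{11}$$

**Step 2: every layer is accurate.** Suppose the layers before $h$ are accurate, and let $K$ be active at step $h$. By (11) and Lemma 8, $\pi_{h,K}$ reaches $K$ under $P$ with probability at least $p_{\min}/4$.

By Cauchy–Schwarz, the ideal conditional mean of $o_h$ is then within $\sqrt{4\beta/p_{\min}}\le\eta/2$ of $\mathbb E[\bar F_h(z_h,a)\mid z_h\in K]$. The latter is within $\eta$ of $\bar F_h(z,a)$ for every $z\in K$. By Lemma 2, the estimation error is at most $N^C\gamma^2/p_{\min}^2\le\eta/2$. So layer $h$ is accurate.

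**Step 3: the representation is sufficient for every policy.** Let $\pi$ be any randomized policy that sees the full history. We have

$$\bar{\mathbb E}^\pi|z_h|^2\le2(H\theta\ell)^2+2k(\sigma_0^2+H)\le N^3.$$

So under $\bar P$, the trajectory leaves the grid with probability at most $N^{-8}$. By (11), it enters an inactive cell while alive with probability at most $2HN^{27k}p_{\min}\le2N^{-8}$.

Define $\underline D(K,w,a)=\inf_{z\in K}D_h(z+w,a)$. Since $\sqrt{D_h}$ is $1$-Lipschitz, $D_h\le2\underline D+2\eta^2$ on $K$. The first inequality of (11) and the bound $D_h\le N^2$ give

$$\bar{\mathbb E}^\pi D_h(s_h,a_h)\le3N^{-6}+2\eta^2+4\sum_{K\text{ active}}\sum_ap_h(K)\,\mathbb E_{w\sim\Gamma_h}\underline D(K,w,a).$$

Under $\bar P$ and $\pi_{h,K}$, the variables $z_h$ and $w_h$ are independent. The second inequality of (11) and Lemma 8 therefore give

$$\tfrac12p_h(K)\,\mathbb E_{w\sim\Gamma_h}\underline D(K,w,a)\le\bar{\mathbb E}^{\pi_{h,K}}D_h(s_h,a)\le\beta+N^3\sqrt\beta.$$

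The sum has at most $N^{27k+1}$ terms, so $\bar{\mathbb E}^\pi D_h(s_h,a_h)\le5N^{-6}$. By (F3), $\mathrm{KL}(\bar P^\pi\|P^\pi)\le\frac52N^{-5}$. Writing $\bar V^\pi$ for the value under $\bar P$, we conclude that

$$|V^\pi-\bar V^\pi|\le H\,\mathrm{TV}(P^\pi,\bar P^\pi)+H\sqrt{5N^{-6}}\le4N^{-3/2}\le\varepsilon/4. \tag{12}$$

**Step 4: optimality.** Let $\hat V\le H$ be the optimal value of the grid model, and let $\hat\pi$ be the ideal version of the returned policy. By Steps 1–3, every policy $\pi$ satisfies

$$\bar V^\pi\le e^{N^{-10}}\hat V+3HN^{-8}+2H\eta,\qquad\text{while}\qquad \bar V^{\hat\pi}\ge e^{-N^{-10}}\hat V-2H\eta.$$

Thus $\bar V^\pi-\bar V^{\hat\pi}\le\varepsilon/4$, and (12) gives $V^\pi-V^{\hat\pi}\le3\varepsilon/4$. By Lemma 1, using $\hat O$ in place of $O$ loses at most $N^C\gamma^2\le\varepsilon/4$ more.

**Step 5: cost.** SNoP estimates $N^{O(k)}$ moments, and $\Delta_0^{-7}=N^{O(k^2)}$. Processing an episode takes $d^2N^{O(1)}$ operations. There are $N^{O(k)}$ singular value decompositions, and all the dynamic programs together take $N^{O(k)}$ operations. This gives the stated bounds. ∎

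## Appendix D. Proof for Theorem 2

We use the hardness of continuous learning with errors (Bruna et al., 2021, Corollary 3.2), in the form stated by Song et al. (2021). Let $b$ be any inverse polynomial in $d'$, and let $u$ be a uniformly random unit vector in $\mathbb R^{d'}$. A *planted* sample is a pair $(x,\zeta)$ with

$$x\sim\mathcal N(0,I_{d'}),\qquad \zeta=2\sqrt{d'}\,\langle u,x\rangle+\chi \pmod 1,\qquad \chi\sim\mathcal N(0,b^2).$$

In a *null* sample, $\zeta$ is uniform and independent of $x$. Distinguishing planted from null samples in polynomial time with constant advantage would give a polynomial-time quantum algorithm for the shortest vector problem with a polynomial approximation factor.

Suppose a learner exists. Let $T\ge d$ be a polynomial bound on its running time and on that of its policy, and stop either one if it exceeds this bound. Take $b=T^{-3}$, and pad each $x$ to dimension $d$ with independent Gaussians.

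We simulate each episode from fresh samples $(x_i,\zeta_i)$. The reward is $\frac12+\frac{a_h}2\cos(2\pi\omega_h)$ plus standard Gaussian noise, where in the three cases:

1. $s_h=x_0$ and $\omega_h=\zeta_0$.
2. $s_h=\sum_{i\le h}x_i$ and $\omega_h=\sum_{i\le h}\zeta_i$.
3. $s_0=x_0$, $\omega_0=\zeta_0$ and $s_1\sim\mathcal N(s_0,\sigma^2I)$.

Passive samples are generated directly.

In the planted case, the states have exactly the correct law. Each reward mean is wrong by at most $\pi$ times the sum of $|\chi|$ over the $O(T)$ samples used. Coupling the Gaussian rewards step by step shows that the simulation is within $O(bT^2)=o(1)$ of the true interaction in total variation. So the learner outputs a $\frac18$-optimal policy with probability at least $2/3-o(1)$.

Put $c(s)=\cos(\langle u,s\rangle/\ell)$. Actions do not affect the state, so a $\frac18$-optimal policy loses at most $\frac18$ at its first step. Therefore

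$$\mathbb E[a_0c(s_0)]\ge\mathbb E|c(s_0)|-\tfrac14\ge\mathbb E\,c(s_0)^2-\tfrac14\ge\tfrac14.$$

On a fresh planted sample, this gives $\mathbb E[a_0(x)\cos(2\pi\zeta)]\ge\frac14e^{-2\pi^2b^2}\ge\frac15$ for large $d$. On a null sample, the same expectation is $0$ for every policy. Averaging over a large constant number of fresh samples and comparing with $\frac1{10}$ distinguishes the two cases with constant advantage. The whole procedure takes time polynomial in $d'$, which contradicts the assumption. ∎
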